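# Sublinear Time Kernel Density Estimation for Product Kernels: A Conditional Dichotomy and Conditionally Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Backurs, Indyk and Wagner (2019), building on Charikar and Siminelakis (2017), showed that hashing beats random sampling for high-dimensional kernel density estimation at no extra cost in space. Their method needs a hash family that mimics the kernel. The Laplacian kernel has one, but standard product kernels such as Epanechnikov's do not.

We classify all product kernels whose one-dimensional factor is symmetric, unimodal, integrable, and Hölder continuous at its peak. If the factor satisfies an explicit inequality, then densities above $\tau$ can be estimated polynomially faster than the sampling bound $1/\tau$, with space and preprocessing time $1/\tau^{1+\delta}$ for any fixed $\delta>0$. Otherwise, under the Orthogonal Vectors conjecture, no such speedup is possible with polynomial preprocessing. For a continuous, compactly supported factor with a peak of order $p$ and an edge of order $q$, we show that polynomial preprocessing gives query exponent arbitrarily close to $p/(p+q)$, and that this is optimal under the OuMv$_k$ hypothesis. For the Epanechnikov kernel the exponent is $2/3$.

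## 1 Introduction

Kernel density estimation (KDE) turns a finite dataset into a density. Given a kernel $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ and a dataset $X\subset\mathbb R^d$, the computational task is to preprocess $X$ so that, for a query $y$, we can quickly approximate

$$\mathrm{KDE}_X(y)=\frac1{|X|}\sum_{x\in X}k(x,y).$$

In high dimensions the baseline is random sampling. If the answer is at least $\tau$, then $O(1/(\tau\epsilon^2))$ samples give a $(1\pm\epsilon)$-approximation, for any kernel. We call a query time *sublinear* if its dependence on $1/\tau$ is polynomially smaller.

The Hashing-Based Estimators of [CS17] reduce this dependence to $1/\sqrt\tau$, and [BIW19] obtained the same query time with linear space and preprocessing. These bounds require a hash family whose collision probability is within a factor $M$ of $\sqrt{k(x,y)}$, and they grow polynomially with $M$. The main example in [BIW19] is the Laplacian kernel. It can be hashed one coordinate at a time, since it is a *product kernel*:

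$$k(x,y)=\prod_{j=1}^d\kappa(x_j-y_j).$$

Taking products is a standard way to build multivariate kernels in statistics, but many of the usual factors $\kappa$ do not fit this framework. Consider Epanechnikov's kernel [Epa69], with $\kappa(u)=(1-u^2)_+$. Distinct points of $\{\pm\frac12\}^d$ have kernel value zero, so at most one of them can collide with the origin. Each has kernel value $(3/4)^d$ with the origin, which forces $M\ge3^{d/2}$. To our knowledge, no sublinear data structure was known for this kernel in high dimensions.

Table 1: The infimum of exponents $\rho$ for which query time $\mathrm{poly}(d)/\tau^\rho$ is possible with polynomial preprocessing, for $\epsilon=0.1$. All factors vanish for $|u|>1$. The upper bounds are unconditional. The lower bounds assume the listed hypothesis.

| Kernel | $\kappa(u)$ on $[0,1]$ | $(p,q)$ | Exponent | Hypothesis |
|---|---|---|---|---|
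| Triweight | $(1-u^2)^3$ | $(2,3)$ | $2/5$ | OuMv$_k$ |
| Triangular | $1-u$ | $(1,1)$ | $1/2$ | OuMv$_k$ |
| Biweight | $(1-u^2)^2$ | $(2,2)$ | $1/2$ | OuMv$_k$ |
| Tricube | $(1-u^3)^3$ | $(3,3)$ | $1/2$ | OuMv$_k$ |
| Epanechnikov | $1-u^2$ | $(2,1)$ | $2/3$ | OuMv$_k$ |
| Cosine | $\cos(\pi u/2)$ | $(2,1)$ | $2/3$ | OuMv$_k$ |
| Box | $1$ | | $1$ | OV |
| Truncated Gaussian | $e^{-u^2}$ | | $1$ | OV |

**Our results.** Call $\kappa:\mathbb R\to[0,1]$ a *profile* if it is even, nonincreasing on $[0,\infty)$, integrable, and satisfies $\kappa(u)\ge1-O(|u|^a)$ near zero for some $a>0$. Bandwidths can be absorbed by rescaling coordinates. Write $\phi=-\ln\kappa$. Sublinear query time is governed by the following condition: there is $C\ge1$ such that for all $u,v\ge0$,

$$\phi(v)\le e^{-C(1+\phi(u))}\quad\Longrightarrow\quad\phi(u+v)\le C\,(\phi(u)+\phi(v)).\tag{1}$$

**Theorem 1.** *Let $k$ be the product kernel of a profile that satisfies (1). For every $\delta>0$ there are $\gamma>0$ and a KDE data structure with the following properties:*

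- *Its space and preprocessing time are $\tilde O\big(d/(\tau^{1+\delta}\epsilon^2)\big)$.*
- *Its query time is $\tilde O\big(d/(\tau^{1-\gamma}\epsilon^2)\big)$.*

*Conversely, suppose the profile does not satisfy (1). Under the Orthogonal Vectors (OV) conjecture, no data structure with polynomial preprocessing time has query time $\mathrm{poly}(d)/\tau^{1-\gamma}$ for any $\gamma>0$, even for $\epsilon=0.1$.*

Condition (1) fails if $\kappa$ has a flat top, or if it jumps to zero. In particular, cutting off the Gaussian or Laplacian profile at any fixed distance rules out sublinear query time, under the OV conjecture.

For the classical kernels we find the exponent itself. A profile has *type $(p,q)$*, where $p,q>0$, if it is continuous, it is positive exactly on $(-1,1)$, and both $(1-\kappa(v))/v^p$ and $\kappa(1-v)/v^q$ have finite positive limits as $v\downarrow0$.

**Theorem 2.** *Let $k$ be the product kernel of a profile of type $(p,q)$, and let $\delta>0$.*

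- *There is a KDE data structure with query time $\tilde O\big(d/(\tau^{p/(p+q)+\delta}\epsilon^2)\big)$, and with space and preprocessing time $\tilde O\big(d/(\tau^{O(1)}\epsilon^2)\big)$.*
- *Under the OuMv$_k$ hypothesis, no data structure with polynomial preprocessing time has query time $\mathrm{poly}(d)/\tau^{p/(p+q)-\delta}$, even for $\epsilon=0.1$.*

The lower bound also limits the framework of [BIW19]. The profile $(1-|u|)_+^2$ has type $(1,2)$, and a randomly shifted unit grid hashes its product kernel with $M=1$. Under the same hypothesis, their exponent $1/2$ therefore cannot be lowered past $1/3$ in general, even with polynomial preprocessing.

Our results are asymptotic. The saving $\gamma$ in Theorem 1 may be small, and the space exponent in Theorem 2 may be large. We do not attain the strictly linear space of [BIW19].

**Our techniques.** Let $\Phi(x,y)=-\ln k(x,y)=\sum_j\phi(x_j-y_j)$. Sampling handles the points with large $\Phi$, so the task is to retrieve those with small $\Phi$. There are two obstacles.

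The first is the peak of $\kappa$. It can make $\Phi$ behave like $\ell_p^p$ with $p>2$, for which short sketches are unavailable. We use grids centered at a *pivot*, a data point near the query. Around the pivot, a truncated version of $\Phi$ reduces to an inner product of short vectors, which can be sketched. The same sketches let the query find a pivot.

The second is the edge of $\kappa$. A tiny change in one coordinate can take $\Phi$ from small to infinite, and an approximate sketch will miss it. We give each coordinate a random resolution. With an appropriate distribution, the query and its neighbors differ visibly from the pivot in only logarithmically many coordinates. With probability at least $k(x,y)^\alpha$, for a constant $\alpha$, every coordinate is also resolved well enough to certify that $x$ is close to $y$. We search for these sparse certificates at small extra cost. For type $(p,q)$, any $\alpha>p/q$ works, and balancing against sampling gives $p/(p+q)$.

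### 1.1 Related work

Sublinear data structures in high dimensions are known for hashable kernels [CS17, BIW19], for smooth kernels [BCIS18, CKW24], and for radial kernels such as the Gaussian, with exponent $0.173$ in [CKNS20]. Recent work gives hash families for $e^{-\|x-y\|_p}$ with $1<p\le2$ [GW26], and faster additive approximation for the Gaussian kernel [MSW26]. Fast algorithms for compactly supported kernels, such as [LW19], are designed for low dimensions. Hardness results for radial kernels appear in [ACSS20, AG24].

We use several existing ideas. Bins of random width come from [RR07], and tables indexed by sketches from [KOR00]. Repeated recentering at an approximate neighbor is used for search in $\ell_p$ [BG19, KPS25]. Sampling each level of kernel values at its own rate follows [CKNS20]. Lemma 10 is close in spirit to the use of data samples for partial match in [AJW25]. Our OV reduction starts from the gap construction of [Rub18].

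## 2 Preliminaries

**Kernel density estimation.** We use the standard formulation.

**Definition 3.** *A KDE data structure preprocesses $X\subset\mathbb R^d$ and $\tau,\epsilon\in(0,1)$. For each fixed $y$ with $\mathrm{KDE}_X(y)\ge\tau$, it returns a $(1\pm\epsilon)$-approximation of $\mathrm{KDE}_X(y)$ with probability at least $2/3$.*

Constants may depend on the profile and on fixed parameters such as $\delta$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\tau$ and $1/\epsilon$. Polynomial preprocessing means time $\mathrm{poly}(|X|,d,1/\tau)$.

**Profiles.** For $t>0$ let $s(t)=\sup\{u\ge0:\phi(u)\le t\}$. For $u\ge0$, the inequality $u<s(t)$ implies $\phi(u)\le t$, which implies $u\le s(t)$. Integrability gives $s(t)\le e^t\int\kappa$. The Hölder condition gives $s(t)=\Omega(t^{1/a})$ for $t\le1$. Hence, for fixed $\alpha>0$,

$$s(t)/s(e^{-\alpha t})\le e^{O(t)}\qquad(t\ge1).\tag{2}$$

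Our algorithms count arithmetic, rounding, random sampling, and evaluation of $\phi$ and $s$ at unit cost. The lower bounds concern ordinary randomized algorithms on rational inputs.

**Stable profiles.** The data structure uses a quantitative form of (1).

**Definition 4.** *For $\alpha,\beta>0$, a profile is $(\alpha,\beta)$-stable if there are $T\ge1$ and $\eta>0$ such that, for $u,v\ge0$:*

*(i) $\phi((1+\eta)u)\le(1+\beta)\phi(u)$ whenever $\phi(u)\le T$;*

*(ii) $\phi(u+v)\le(1+\beta)t$ whenever $t\ge T$, $\phi(u)\le t$ and $\phi(v)\le e^{-\alpha t}$.*

**Lemma 5.** *A profile satisfying (1) is $(2C,2C-1)$-stable. A profile of type $(p,q)$ is $(\alpha,\beta)$-stable for all $\alpha>p/q$ and $\beta>0$.*

The proof is in Appendix D.

**Hardness assumptions.** In the OV problem we are given two sets of $N$ vectors in $\{0,1\}^{c\log N}$, and must decide whether some pair, one from each set, is orthogonal. The *OV conjecture* says that for every $\gamma>0$ there is $c$ for which this has no randomized $O(N^{2-\gamma})$-time algorithm. It follows from the randomized Strong Exponential Time Hypothesis [Wil05].

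The *OuMv$_k$ hypothesis* [JX22] extends the Online Matrix-Vector conjecture [HKNS15] to tensors. We use it in the following form, for every fixed order $m\ge2$. No randomized algorithm can preprocess $\mathcal M\subseteq[B]^m$ in time $\mathrm{poly}(B)$ and then, given $U_1,\dots,U_m\subseteq[B]$, decide whether $\mathcal M$ meets $U_1\times\dots\times U_m$ in time $O(B^{m-\gamma})$, for any $\gamma>0$.

## 3 The Data Structure

Both upper bounds come from one tradeoff.

**Theorem 6.** *Let the profile be $(\alpha,\beta)$-stable, and let $\delta>0$. There is a constant $A$ such that, for every integer $1\le g\le1/\tau$, there is a KDE data structure with*

- *space and preprocessing time $\tilde O\big(\frac d{\tau\epsilon^2}\cdot g^A\big)$;*
- *query time $\tilde O\big(\frac d{\tau\epsilon^2}\cdot g^{-1/(1+\alpha+\beta)+\delta}\big)$.*

For the upper bound in Theorem 1, apply Lemma 5, use Theorem 6 with slack $1/(2+2\alpha+2\beta)$, and take $g=\lfloor\tau^{-\min\{1,\delta/A\}}\rfloor$. For Theorem 2, take $g=\lfloor1/\tau\rfloor$, with $\alpha$ close to $p/q$ and with $\beta$ and the slack small.

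Write $L=\ln g$. The data structure samples groups of $g$ points, treating repeated samples as distinct points, and builds the following structure on each group.

**Lemma 7.** *Let the profile be $(\alpha,\beta)$-stable, let $\delta>0$, and let $g$ exceed a sufficiently large constant. Given a set $P$ of $g$ points and $1\le r\le L$, we can build a collection of lists of points of $P$ in time and space $\tilde O(d)g^{O(1)}$, with the following guarantee.*

*A query $y$ returns pointers to at most $e^{\alpha r}g^\delta$ lists, in time $\tilde O(de^{\alpha r}g^\delta)$. With probability at least $1-1/g$, their union contains every $x\in P$ with $\Phi(x,y)\le r$, and no $x$ with $\Phi(x,y)>(1+\beta)r+\delta L$.*

Algorithm 1 turns these lists into an estimator. It is analyzed in Appendix A.

---

**Algorithm 1:** KDE for a stable product kernel

Let $r_0=\lceil L/(1+\alpha+\beta)\rceil$, $J=\lceil\log_2(4/\epsilon)\rceil$, and $M_r=Je^{\beta r}g^\delta$.

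**Preprocessing.** Repeat independently $\lceil400/(\epsilon^2\tau g)\rceil$ times:

1. Draw a group $P$ of $g$ independent uniform points of $X$.
2. For each $r=1,\dots,r_0$, build $J$ independent copies of Lemma 7 on $P$.
3. Give each point of $P$ an independent uniform priority in $[0,1]$. Sort $P$ and all lists by priority, and store their lengths.

**Query $y$.** For each group, start with $Z=0$.

1. For each $r=1,\dots,r_0$:
   - Query the $J$ copies. Let $N_r$ be the largest length of a returned list, or $0$ if there is none.
   - Set $\pi_r=M_r/\max\{M_r,N_r\}$, and read the points of priority at most $\pi_r$ from each returned list.
   - For each distinct point $x$ read with $r-1\le\Phi(x,y)<r$, add $k(x,y)/\pi_r$ to $Z$.
2. Read the points of $P$ of priority at most $e^{-r_0}$. For each one with $\Phi(x,y)\ge r_0$, add $e^{r_0}k(x,y)$ to $Z$.

Return the average of $Z/g$ over the groups.

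---

**Example.** Take the Epanechnikov kernel, a constant $m$, and a small $v$. Let each data point have $m$ coordinates equal to $1-v$ and the rest zero, so its kernel value with the origin is about $v^m$. A query can set about $v^{-2}$ coordinates to $-v$ while losing only a constant factor in kernel value. Each such coordinate eliminates all data points that use it.

To keep the description of the query short, we can inspect only about a $v^2$ fraction of the coordinates at resolution $v$. Catching all $m$ coordinates of a surviving point then takes about $v^{-2m}$ tries. With $v^{-2m}$ data points we have $\tau\approx v^{3m}$, so this cost is $\tau^{-2/3}$.

### 3.1 Lists for a Stable Kernel

We now give the construction behind Lemma 7. Split $\phi=\psi+\chi$, where $\psi=\min\{\phi,(1+\beta)T\}$. Define

$$D(x,y)=\sum_j\psi(x_j-y_j),\qquad\bar\Phi(x,y)=\sum_j\min\{\phi(x_j-y_j),T\},\qquad w(t)=\tfrac13s(e^{-\alpha t}).$$

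For $u\ge0$, stability gives

$$\psi((1+\eta)u)\le(1+\beta)\min\{\phi(u),T\},\tag{3}$$

$$\chi(u+2w(t))\le(1+\beta)(\phi(u)-T)_+\quad\text{for finite }t\ge\max\{T,\phi(u)\}.\tag{4}$$

Indeed, (3) follows from (i) if $\phi(u)\le T$, and from the definition of $\psi$ otherwise. For (4), note that $\phi(2w(t))\le e^{-\alpha t}$, and apply (ii) at level $\max\{T,\phi(u)\}$.

Iterating (3) gives $\psi(bu)=O(\psi(u))$ for every constant $b$. Since $\psi(u+v)\le\psi(2u)+\psi(2v)$, there is a constant $K\ge1$ with

$$D(x,z)\le K\,(D(x,y)+D(y,z)).\tag{5}$$

We use three subroutines, proved in Appendix C. Each takes space and preprocessing time $\tilde O(d)g^{O(1)}$, and query time $\tilde O(d)$.

**Lemma 8 (Estimating $D$).** *Fix $c\in\mathbb R^d$, $R\ge L$ and a constant $\xi>0$. There is a randomized sketch with $g^{O(1)}$ possible values, each of which determines a number $\tilde D(x)$ for every $x\in P$ with $D(x,c)\le R$. If $D(y,c)\le R$, then with probability at least $1-g^{-3}$, the numbers determined by the sketch of $y$ all satisfy*

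$$D(x,y)\le\tilde D(x)\le(1+\beta)\bar\Phi(x,y)+\xi R.$$

**Lemma 9 (Finding a pivot).** *There is a structure that, given $y$, either fails or returns $c\in P$ with $D(c,y)\le4(1+\beta)L$. If some $x\in P$ has $\Phi(x,y)\le L$, it fails with probability at most $g^{-2}$.*

**Lemma 10 (Covering overlaps).** *Let $\mathcal S$ consist of at most $g$ subsets of $[d]$, each of size at most $m=O(L)$, and let $\xi\in(0,1)$ be a constant. Let $\mathcal V$ be the family of unions of at most $\lceil2/\xi\rceil$ members of $\mathcal S$. Given a set $S$ of size at most $m$, we can return $V\in\mathcal V$ such that, with probability at least $1/2$, $|(S'\cap S)\setminus V|\le\xi m$ for all $S'\in\mathcal S$.*

**Preprocessing.** Let $R=K(5+4\beta)L$ and $\Lambda=(1+\beta)r+\delta L$. We use an integer $m=\Theta(L)$, a small constant $\xi$, and a large constant $T_1\ge T$. They are fixed, in this order, in Appendix B. All components are built with independent randomness.

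Build Lemma 9. For every $c\in P$, build one sketch from Lemma 8 with radius $R$ and additive error $\delta L/2$. Also build $\lceil12Le^{\alpha r}g^{\delta/4}\rceil$ tables for $c$, each as follows.

Sample $\ell_j=T+E_j/\alpha$ for $j\in[d]$, where the $E_j$ are independent exponential variables of mean $1$. The *active set* of a point $z$ is

$$S(z)=\{j:|z_j-c_j|>w(\ell_j)\}.$$

Keep the points $x\in P$ with $D(x,c)\le R$ and $|S(x)|\le m$, and build Lemma 10 on their active sets. Sample a uniformly random function $h:[d]\to[W]$, where $W=\lceil m/\xi\rceil$. For $I\subseteq[d]$ put

$$\Gamma_I(z)=\sum_{j\in S(z)\setminus I}\chi\big(|z_j-c_j|+w(\ell_j)\big).$$

A *precision vector* for $I$ is a vector $t\in\{T_1,2T_1,\dots\}^I$ with $\sum_{j\in I}(t_j-T_1)\le L$. A *key* is a tuple $(\sigma,I,t,\tilde y,H,\theta)$. Here $\sigma$ is a sketch value, $t$ is a precision vector for $I$, $\tilde y_j\in w(t_j)\mathbb Z$ for $j\in I$, $H\subseteq[W]$, and $\theta$ is an integer in $[0,\Lambda]$. The list of this key consists of the kept points $x$ such that:

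(a) $I=V\cup O$ for some $V\in\mathcal V$ and $O\subseteq S(x)$;

(b) $|x_j-\tilde y_j|\le s(t_j)+w(t_j)$ for all $j\in I$;

(c) $h(S(x)\setminus I)\cap H=\emptyset$;

(d) $\tilde D(x)+\Gamma_I(x)+\sum_{j\in I}\chi\big(|x_j-\tilde y_j|+w(t_j)\big)\le\theta$, where $\tilde D$ is determined by $\sigma$.

Store the nonempty lists in a search tree ordered by key.

**Query.** Find a pivot $c$ by Lemma 9, and return nothing if this fails. Compute the sketch $\sigma$ of $y$ for $c$. In each table of $c$ with $|S(y)|\le m$, obtain $V$ by applying Lemma 10 to $S(y)$.

For every $O\subseteq S(y)$ with $|O|\le\xi m$, and every precision vector $t$ for $I=V\cup O$, form a key as follows. Let $\tilde y_j$ be the multiple of $w(t_j)$ nearest to $y_j$, and set

$$H=h(S(y)\setminus I),\qquad\theta=\lfloor\Lambda-\Gamma_I(y)\rfloor.$$

Return the list of this key, if one is stored.

## 4 Lower Bounds

In both reductions the dataset contains an *anchor* $x_0$ with $k(x_0,y)/|X|\ge\tau$, so the promise of Definition 3 always holds. The sum $\sum_{x\in X}k(x,y)$ is at least $2k(x_0,y)$ in the yes case, and at most $1.1k(x_0,y)$ in the no case. With $\epsilon=0.1$, comparing the estimates for $X$ and for $\{x_0\}$ distinguishes the two. Logarithmically many independent copies make the error probability polynomially small.

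*Proof of the lower bound in Theorem 2.* Suppose the query time is $O(d^a\tau^{-p/(p+q)+\delta})$. Fix an integer $m>\max\{2,a/\delta\}$, and let $\mathcal M\subseteq[B]^m$. Let $v=\Theta(B^{-1/p})$ be a power of two, and index the coordinates by $[m]\times\{0,\dots,B\}$.

Map a tuple $(i_1,\dots,i_m)$ to the point with value $1-v$ at each coordinate $(j,i_j)$, and zero elsewhere. The dataset consists of the images of $\mathcal M$, together with the image of $(0,\dots,0)$ as the anchor. Given $U_1,\dots,U_m$, the query has value $-v$ at each $(j,i)$ with $i\in[B]\setminus U_j$, and zero elsewhere.

A tuple of $\mathcal M$ outside $U_1\times\dots\times U_m$ differs from the query by $1$ in some coordinate, so its kernel value is zero. Every tuple inside the product has the same kernel value as the anchor, namely

$$\kappa(1-v)^m\,\kappa(v)^{\sum_j(B-|U_j|)}=\Omega(B^{-mq/p}).$$

Here we used $\kappa(v)=1-O(1/B)$. We may therefore take $\tau=\Omega(B^{-m(p+q)/p})$. The preprocessing time is $\mathrm{poly}(B)$ and the query time is $\tilde O(B^{a+m-\delta m}+B)$, contradicting the hypothesis. $\square$

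*Proof of the lower bound in Theorem 1.* Suppose the preprocessing time is $O((|X|d/\tau)^a)$ and the query time is $O(d^a\tau^{-1+\gamma})$, with $a\ge1$ and $0<\gamma<1$. Take an OV instance of size $N$ and dimension $c\log N$. Put $n=\lceil N^{1/(6a)}\rceil$.

*Step 1: Creating a gap.* This step is from [Rub18], and uses the algebraic geometry codes stated there. There is an absolute constant $c_0>0$ with the following property. Let $\mathbb F$ be a field whose size is the square of a sufficiently large prime. For all large $\ell$ there is a polynomial-time systematic linear encoding $E:\mathbb F^\ell\to\mathbb F^m$, with $m\le\ell/c_0$, such that the coordinatewise products $E(\cdot)*E(\cdot)$ span a code $\mathcal C$ of relative distance at least $c_0$.

Write each OV vector as $\nu$ rows of length $\ell=\lceil c\log N/\nu\rceil$, and let $\mathbb F$ have characteristic in $(\nu,2\nu]$. For vectors with rows $f^i$ and $f'^i$, consider $\sum_iE(f^i)*E(f'^i)\in\mathcal C$. The vectors are orthogonal exactly when this codeword vanishes on the systematic positions.

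For each $z\in\mathcal C$ that vanishes there, we form an instance over the alphabet $\Sigma=\mathbb F^\nu$. A vector $f$ from the first set becomes the *string* whose $j$th letter is $(E(f^i)_j)_{i\le\nu}$. A vector $f'$ from the second set becomes a *test*, which forbids at position $j$ each letter $\sigma$ with $\sum_i\sigma_iE(f'^i)_j\ne z_j$.

A string violates a test either nowhere or in at least $c_0m$ positions. An orthogonal pair exists exactly when, for some $z$, some string passes some test. There are at most $|\mathbb F|^m=N^{O(c\log\nu/\nu)}$ instances. Choose the constant $\nu$ so that $|\mathbb F|^m\le n^{\gamma/4}$. Then $m\le\ln n$ and $m=\Theta(\log n)$.

*Step 2: Choosing a gadget.* Let $\lambda=\gamma/10$, and let $C$ be large in terms of $\lambda$, $c_0$ and $|\Sigma|$. Choose $u,v$ that violate (1) for this $C$.

We may take $u,v$ rational. Indeed, if (1) held with constant $C$ for rationals, it would hold with constant $2C^2$ for reals. To see this for $v>0$, choose rationals $u'\le u$ and $v'\le v$ with $u'+2v'\ge u+v$, and apply the rational inequality twice.

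Define

$$b=\max\{1,\lceil\phi(u)/\lambda\rceil\},\qquad\omega=\phi(u)+|\Sigma|^b\phi(v),\qquad\Delta=\phi(u+v)-\phi(u)-\phi(v).$$

Since $\phi(v)\le e^{-C(1+\phi(u))}$, we have $|\Sigma|^b\phi(v)\le\lambda$, and so $\omega\le2\lambda b$. Also $\omega\le|\Sigma|(\phi(u)+\phi(v))$. This is immediate if $b=1$, and otherwise $\phi(u)>\lambda$ gives $\omega\le2\phi(u)$. As (1) is violated, $\Delta\in(0,\infty]$ and $\omega/\Delta\le|\Sigma|/(C-1)$.

*Step 3: The embedding.* Divide the $m$ positions into $m'=\lceil m/b\rceil\le2m/b$ blocks of length at most $b$. Make $t=\max\{1,\lceil4\ln n/(c_0m'\Delta)\rceil\}$ copies of each block. Each copy gets one coordinate for every possible content of the block, and one spare coordinate. Thus $d=O(\log n)$.

A string has value $u$ at the coordinate naming its content in each copy. The anchor has value $u$ at the spare coordinates. A test has value $-v$ at every coordinate naming a content that violates it. All other values are zero. For every test $y$,

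$$\Phi(x_0,y)\le tm'\omega\le4\lambda m+\frac{4\omega\ln n}{c_0\Delta}\le\frac\gamma2\ln n.$$

A string that passes the test has the same value of $\Phi$ as the anchor. Any other string violates at least $c_0m'/2$ blocks, so its value is larger by at least $tc_0m'\Delta/2\ge2\ln n$. Hence a dataset of at most $n$ strings and the anchor has the required gap, with $\tau=n^{-\gamma/2}/(n+1)$.

Split the strings into groups of at most $n$, and query every group with every test. A group takes preprocessing time $\tilde O(N^{1/2})$ and query time $\tilde O(n^{1-\gamma/2})$. The total over all instances is

$$n^{\gamma/4}\cdot\tilde O\big(N^{3/2}+N^2n^{-\gamma/2}\big)=\tilde O\big(N^{2-\gamma/(24a)}\big).$$

The exponent does not depend on $c$, contradicting the OV conjecture. $\square$

## A Proof of Theorem 6

If $g$ is bounded by a constant, random sampling meets the bounds. So assume that $g$ is large, and in particular $r_0\le L$. Fix $y$ with $\mu=\mathrm{KDE}_X(y)\ge\tau$. Consider one group $P$, and let $F=\sum_{x\in P}k(x,y)$.

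**Expectation.** Condition on everything except the priorities. This fixes the contents of the returned lists and the rates $\pi_r$, so $Z$ is a sum of independent terms, one per point. The term of $x$ has mean $k(x,y)$, unless $x$ is missed by all $J$ copies at its level, in which case it is zero. Such a miss has probability at most $g^{-J}\le\epsilon/4$. Hence

$$(1-\epsilon/4)\mu\le\mathbb E[Z/g]\le\mu.$$

**Variance.** At most $Fe^{(1+\beta)r}g^\delta$ points have $\Phi(x,y)\le(1+\beta)r+\delta L$. This bounds $N_r$ unless one of the $J$ copies fails, which has probability at most $J/g$. As $N_r\le g$ always,

$$\mathbb E[1/\pi_r-1\mid P]\le\mathbb E[N_r\mid P]/M_r\le Fe^r+1.$$

A point at level $r$ has $k(x,y)\le e^{1-r}$. Its expected contribution to the conditional variance is therefore at most $k(x,y)^2(Fe^r+1)\le k(x,y)(eF+1)$. A point with $\Phi(x,y)\ge r_0$ contributes at most $k(x,y)^2e^{r_0}\le k(x,y)$. The conditional mean is at most $F$, so $\mathbb E[Z^2\mid P]\le4F^2+F$.

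We have $\mathbb EF=g\mu$, $\mathbb EF^2\le g^2\mu^2+g\mu$ and $g\tau\le1$. Therefore

$$\mathbb E[(Z/g)^2]\le4\mu^2+5\mu/g\le9\mu^2/(g\tau).$$

By Chebyshev's inequality, the average over the groups is within $\epsilon\mu/2$ of its mean with probability at least $0.9$. It is then a $(1\pm\epsilon)$-approximation.

**Query time.** At level $r$ we open at most $Je^{\alpha r}g^\delta$ lists, and read $O(M_r)$ points from each in expectation. The expected time per group is

$$\tilde O(d)\cdot\big(e^{(\alpha+\beta)r_0}g^{2\delta}+ge^{-r_0}\big)=\tilde O\big(d\,g^{1-1/(1+\alpha+\beta)+2\delta}\big).$$

There are $O(1/(\epsilon^2\tau g))$ groups. Stop the query at ten times the resulting bound, which leaves success probability at least $0.8$. Replacing $\delta$ by $\delta/2$ gives the stated time.

**Space and preprocessing.** Each group holds $Jr_0$ copies of Lemma 7, at cost $\tilde O(d)g^{O(1)}$ each. $\square$

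## B Proof of Lemma 7

Condition on the pivot $c$ returned by Lemma 9, and on the event that the sketch for $c$ is correct for $y$. The random choices in the tables of $c$ are independent of both. For a point $x$, write $u_j=|x_j-y_j|$.

**Far points are not returned.** Suppose $x$ is in a returned list. For $j\in I$ we have $u_j\le|x_j-\tilde y_j|+w(t_j)$. By (c), no coordinate outside $I$ is active for both $x$ and $y$. If $j$ is active only for $z\in\{x,y\}$, then $u_j\le|z_j-c_j|+w(\ell_j)$. If it is active for neither, then $u_j\le2w(\ell_j)$, and $\chi(u_j)=0$ by (4) with $u=0$. Using (d),

$$\Phi(x,y)=D(x,y)+\sum_j\chi(u_j)\le\theta+\Gamma_I(y)\le\Lambda.$$

**Near points are returned.** Let $\Phi(x,y)\le r$. By (5), $D(x,c)\le R$, and also $D(y,c)\le R$. Fix one table and consider four events.

1. *$\ell_j\ge\phi(u_j)$ for all $j$.* This has probability $\exp(-\alpha\sum_j(\phi(u_j)-T)_+)\ge e^{-\alpha r}$.

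2. *$|S(x)|,|S(y)|\le m$.* Conditioning on the first event affects only the coordinates with $\phi(u_j)>T$, of which there are at most $L$. For any other coordinate, $e^{-\alpha\ell_j}$ is uniform on $(0,e^{-\alpha T})$. If $j\in S(z)$, then $3|z_j-c_j|>s(e^{-\alpha\ell_j})$, and so $\psi(3|z_j-c_j|)>e^{-\alpha\ell_j}$. This has probability $O(\psi(z_j-c_j))$. The conditional expectation of $|S(x)|+|S(y)|$ is thus $O(L+R)=O(L)$. Choose $m=\Theta(L)$ so that, by Markov's inequality, the second event has conditional probability at least $1/2$.

3. *The set $O=(S(x)\cap S(y))\setminus V$ has size at most $\xi m$.* Given the first two events, $x$ is kept, and Lemma 10 gives probability at least $1/2$.

4. *For $I=V\cup O$, the sets $h(S(x)\setminus I)$ and $h(S(y)\setminus I)$ are disjoint.* The sets being hashed are disjoint, have size at most $m$, and do not depend on $h$. The conditional probability is at least $(1-m/W)^m\ge(1-\xi)^m$.

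Choose $\xi$ so small that $(1-\xi)^m\ge g^{-\delta/4}$, and that a set of size $m$ has at most $g^{\delta/4}$ subsets of size at most $\xi m$. All four events then hold with probability at least $\frac14e^{-\alpha r}g^{-\delta/4}$.

Suppose they hold. Set $t_j=T_1(1+\lfloor\phi(u_j)/T_1\rfloor)$ for $j\in I$. This is a precision vector with $t_j\ge\max\{T,\phi(u_j)\}$, so the query tries the key given by $O$ and $t$. Conditions (a) and (c) hold by construction, and (b) holds because $u_j\le s(t_j)$.

For (d), add $\Gamma_I(y)$ to its left side. Each coordinate then contributes at most one $\chi$ term, whose argument is at most $u_j+2w(t_j)$ or $u_j+2w(\ell_j)$. By (4) and Lemma 8, the total is at most

$$(1+\beta)\bar\Phi(x,y)+\frac{\delta L}2+(1+\beta)\sum_j(\phi(u_j)-T)_+=(1+\beta)\Phi(x,y)+\frac{\delta L}2\le\Lambda-1.$$

Thus (d) holds. Its left side is nonnegative, so $\theta\ge0$, and $x$ is returned.

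The probability that all tables miss $x$ is at most $g^{-3}$. Adding the failure probabilities of the pivot search, the sketch, and all near points gives $g^{-2}+g^{-3}+g^{-2}\le1/g$.

**Query time.** Every set $I$ that occurs has size at most $m_1=(\lceil2/\xi\rceil+1)m$, which does not depend on $T_1$. The number of precision vectors for $I$ is at most

$$\binom{m_1+\lfloor L/T_1\rfloor}{\lfloor L/T_1\rfloor}\le\big(e(1+m_1T_1/L)\big)^{L/T_1}.$$

Since $m_1=O(L)$, we can choose the constant $T_1$ to make this at most $g^{\delta/4}$. The query then tries at most $g^{\delta/2}$ keys per table, and at most $e^{\alpha r}g^\delta$ in total for large $g$. Each takes time $\tilde O(d)$.

**Space and preprocessing.** Fix a table and a kept point $x$, and count the keys that satisfy (a) and (b). There are $g^{O(1)}$ choices of $\sigma$, at most $|\mathcal V|2^m$ of $I$, at most $g^{\delta/4}$ of $t$, $2^W$ of $H$, and $O(L)$ of $\theta$. By (2), the number of choices of $\tilde y$ is at most

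$$\prod_{j\in I}\Big(\frac{2s(t_j)}{w(t_j)}+3\Big)\le e^{O(\sum_jt_j)}\le e^{O(T_1m_1+L)}=g^{O(1)}.$$

So there are $g^{O(1)}$ such keys. We enumerate them and test (c) and (d). There are $g^{O(1)}$ tables in all, which gives the bound. $\square$

## C Sketches and Pivots

The three subroutines rest on the following standard fact.

**Lemma 11.** *Fix a constant $\xi>0$, and $g^{O(1)}$ vectors $f_i$ of squared norm $O(R)$. There is a randomized $O(L)$-bit sketch such that, for each $z$ of squared norm $O(R)$, with probability at least $1-g^{-3}$ the sketch of $z$ determines every $\langle f_i,z\rangle$ up to $\pm\xi R$. It is computed in time $\tilde O(1)$ per nonzero entry of $z$.*

*Proof.* Delete the coordinates on which all $f_i$ vanish. Record $\|z\|$ up to a small constant multiple of $\sqrt R$, together with the signs of $O(L)$ independent Gaussian projections of $z$. Each sign differs from the corresponding sign for $f_i$ with probability equal to their angle divided by $\pi$ [Cha02]. By Hoeffding's inequality and a union bound, this gives all angles to any constant accuracy. $\square$

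*Proof of Lemma 8.* Let $\lambda=\sqrt{1+\eta}$. Choose scales $a_i=\lambda^ia_0$ for $0\le i\le i_1$, with $\psi(a_0)\le1/d$ and $\psi(a_{i_1})=(1+\beta)T$. The bounds on $s$ allow $i_1=O(\log2d)$. For $i<i_1$ let $\omega_i=\psi(a_{i+1})-\psi(a_i)$. By telescoping, for every $u\ge0$,

$$\psi(u)-1/d\le\sum_{i<i_1:\,a_i\le u}\omega_i\le\psi(\lambda u).\tag{6}$$

Fix an integer $N>2$ with $N/(N-2)\le\lambda$. Let $b_{ij}(z)$ be the integer nearest to $N(z_j-c_j)/a_i$. Let $G(b,b')$ be $1$ if $|b-b'|\ge N-1$ and $0$ otherwise, and define

$$\Psi(x,y)=\sum_{i,j}\omega_i\,G(b_{ij}(x),b_{ij}(y)).$$

The indicator in term $(i,j)$ is $1$ if $a_i\le|x_j-y_j|$, and is $0$ if $a_i>\lambda|x_j-y_j|$. By (6) and (3),

$$D(x,y)-1\le\Psi(x,y)\le(1+\beta)\bar\Phi(x,y).$$

We next express $\Psi$ through an inner product. In $\ell_2(\mathbb Z)$, let $e_b$ be the basis vector at $b$, and let $\iota_b$ be the indicator of $\{b':|b-b'|\le N-2\}$. Then $G(b,b')=1-\langle\iota_b,e_{b'}\rangle$ and $G(0,0)=0$, so

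$$G(b,b')=G(b,0)+G(0,b')-\langle\iota_b-\iota_0,\ e_{b'}-e_0\rangle.$$

Let $f(x)$ be the concatenation of the blocks $\sqrt{\omega_i}(\iota_{b_{ij}(x)}-\iota_0)$, and $f'(y)$ that of the blocks $\sqrt{\omega_i}(e_{b_{ij}(y)}-e_0)$. Both have $\tilde O(d)$ nonzero entries, and

$$\Psi(x,y)=\Psi(x,c)+\Psi(c,y)-\langle f(x),f'(y)\rangle.$$

Block $(i,j)$ of a point $z$ has squared norm $O(\omega_i)$, and vanishes unless $a_i\le2N|z_j-c_j|$. By (6), the total squared norm is

$$O\Big(\sum_j\psi(2N\lambda|z_j-c_j|)\Big)=O(D(z,c))=O(R).$$

Also $0\le\Psi(c,y)\le(1+\beta)R$. The sketch consists of $\Psi(c,y)$ rounded to a multiple of $\xi R/8$, and the sketch of $f'(y)$ from Lemma 11 with error $\xi R/8$. It determines each $\Psi(x,y)$ up to $\pm\xi R/4$. Let $\tilde D(x)$ be this estimate plus $\xi R/4+1$. The claimed bounds follow, since $\xi R\ge2$ for large $g$. $\square$

*Proof of Lemma 9.* For each $c\in P$ and each power of two $R$ between $L$ and $4K(1+\beta)Td$, build Lemma 8 with $\xi=1/(16K)$. For every sketch value, store a point minimizing $\tilde D$.

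The query starts at any $c\in P$. While $\Delta=D(c,y)>4(1+\beta)L$, it takes the power of two $R\in[2K\Delta,4K\Delta)$ and moves to the point $c'$ stored under its sketch. It fails if $D(c',y)>\Delta/2$. As $D\le(1+\beta)Td$, there are $O(\log2d)$ steps.

For a given $y$, only one radius can be used with each $c$. So with probability at least $1-g^{-2}$, all sketches that could be used are correct. Suppose this holds and $\Phi(x,y)\le L$. By (5), $D(x,c)\le K(L+\Delta)\le R$, and therefore

$$D(c',y)\le\tilde D(c')\le\tilde D(x)\le(1+\beta)L+\xi R\le\Delta/2.\qquad\square$$

*Proof of Lemma 10.* Apply Lemma 11 to the indicator vectors of the $g^{O(1)}$ sets $S'\setminus V$, for $S'\in\mathcal S$ and $V\in\mathcal V$. The sketch of the indicator of $S$ gives all the numbers $|(S'\cap S)\setminus V|$ up to $\pm\xi m/4$.

For each sketch value, precompute the outcome of the following process. Start with $V=\emptyset$. While some $S'$ has estimate above $3\xi m/4$, replace $V$ by $V\cup S'$, stopping after at most $\lceil2/\xi\rceil$ steps.

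If the estimates are correct, each step covers more than $\xi m/2$ new elements of $S$. The process then ends in fewer than $2/\xi$ steps, with every remaining overlap at most $\xi m$. $\square$

## D Proof of Lemma 5

**Profiles satisfying (1).** Take $T=1$. Suppose $t\ge1$, $\phi(u)\le t$ and $\phi(v)\le e^{-2Ct}$. Then (1) applies, and gives $\phi(u+v)\le C(t+1)\le2Ct$. This is (ii).

Choose $\eta\in(0,1]$ with $\eta s(1)<s(e^{-2C})$. If $\phi(u)\le1$, then $v=\eta u$ satisfies both $\phi(v)\le e^{-2C}$ and $\phi(v)\le\phi(u)$. Now (1) gives $\phi((1+\eta)u)\le2C\phi(u)$, which is (i).

**Profiles of type $(p,q)$.** On $[0,1]$ we have $\kappa(u)=\Theta((1-u)^q)$. Thus $\phi(u)\le t$ implies $1-u=\Omega(e^{-t/q})$. Similarly, $\phi(v)\le e^{-\alpha t}$ implies $v=O(e^{-\alpha t/p})$. Since $\alpha>p/q$, we get $v\le(1-u)/2$ for all large $t$. Then $\phi(u+v)\le t+O(1)$, so (ii) holds for a sufficiently large $T$.

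For this $T$ we have $s(T)<1$. The function $\phi(u)/u^p$ extends to a positive continuous function on $[0,1)$. Hence $\phi((1+\eta)u)/\phi(u)\to1$ as $\eta\to0$, uniformly over $0<u\le s(T)$. This gives (i). $\square$
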